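\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathbb E_{\mathrm c}}
\newcommand{\Eu}{\mathbb E_{\mathrm u}}
\newcommand{\qw}{q^{\mathrm w}}
\newcommand{\qu}{q^{\mathrm u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle_r}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\title{Sharp limits on prediction risk under undetectable preferential sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
For a Gaussian field sampled at $n$ of $N$ sites, we quantify the prediction risk left unidentified by the observation law and the conditional inclusion probabilities up to order $k$. Suppose these match simple random sampling, the covariance is well conditioned, $n/N\to p\in(0,1)$, and $k\to\infty$ with $k=o(N)$. Then the largest gain over kriging is given asymptotically by reverse water-filling at the entropy of the design, for every fixed measurement-error variance. It is also the minimax regret. For noiseless infill sampling of Mat\'ern fields from sufficiently fine grids, including log-Gaussian intensity designs, and $\limsup k/n<1$, we find the least Bayes risk with its constant. In that setting every predictor has unbounded worst-case inefficiency.
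\end{abstract}

\section{Introduction}
When sampling locations depend on a spatial field, kriging need not be the best predictor \citep{diggle2010}. \citet{shirota2026} showed that this dependence can escape every check based on the observation law and the conditional site inclusion probabilities. In that example two of four sites are sampled, and the risk difference of two predictors moves from $-3A$ to $A$ along a family of indistinguishable mechanisms. The constant $A$ is shown only to be positive, no bound uniform in the noise variance is given, and intensity-driven designs are not covered. We ask how large the hidden effect can be in a large survey, and which predictor best guards against it.

The answer is governed by the entropy of the design. A set of $n$ sites among $N$ can carry $\log\binom Nn$ nats of information. Theorem~\ref{thm:embed} shows, for regular working mechanisms, that about $\log\binom Nn-\log\binom Nk$ of them can describe the unsampled field, while the observation law and all conditional inclusion probabilities up to order $k$ are preserved exactly. We prove matching converses in two regimes. Theorem~\ref{thm:dense} treats mechanisms that imitate simple random sampling, for a well-conditioned covariance, a fixed sampling fraction and $k\to\infty$ with $k=o(N)$. It finds the best possible $A$, which has order $N$ and to first order does not depend on the noise. It also shows that kriging asymptotically minimizes the maximal regret. That regret is large: when half the sites are measured without error, the risk of kriging can be asymptotically at least sixteen times the Bayes risk. Theorem~\ref{thm:infill} treats noiseless infill sampling from fine grids under intensity-driven designs, with $\limsup k/n<1$. For Mat\'ern smoothness $\nu$ in dimension $d$, the least Bayes risk is asymptotic to an explicit multiple of $\{(n-k)\log(N/n)\}^{-2\nu/d}$, whereas the working model has Bayes risk of order at least $n^{-2\nu/d}$. Even the optimal rate of prediction is thus unidentified.

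Pattern-mixture models are a classical source of nonidentification \citep{little1993}. \citet{morikawa2026} exhibit perturbations that preserve both the observed and the complete-data laws, and \citet{chen2026} shows that inclusion probabilities of order two do not determine the limit law of a sample total. These results do not quantify prediction risk. In information theory, \citet{boda2017} study samplers that depend on the source, without requiring the dependence to be undetectable, and \citet{wang2008} study communication that preserves the law of a cover signal. We use reverse water-filling from Gaussian rate-distortion theory \citep{berger1971} and likelihood-weighted random codes from \citet{cuff2013} and \citet{song2016}. From \citet{shirota2026} we take the device of perturbing the joint density by terms that integrate to zero along an unobserved coordinate. The new step is to split a random code into such terms and to correct each family of terms separately. This enforces both sets of constraints exactly and keeps the probabilities positive.

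\section{Equivalent mechanisms and regret}
Let $X\sim N(0,K)$ collect the field values at $N$ sites. Here $K$ is positive definite with condition number $\chi$, the density of $X$ is $\phi_K$, and $|x|_K=|K^{-1/2}x|$. The target $T$ is a centered element of a separable Hilbert space, jointly Gaussian with $X$. Write $T=LX+V$, with $L$ linear and $V$ independent of $X$, and put $\sigma^2=\E\|T\|^2$.

Let $\mathcal R$ be the set of the $M=\binom Nn$ subsets of size $n$. A mechanism $q$ draws $R\in\mathcal R$ with probabilities $q_r(X)$, independently of everything else given $X$. The observation is $O=(R,Y_R)$, where $Y_i$ is $X_i$ plus an independent $N(0,\tau^2)$ error and $0\leq\tau<\infty$. Simple random sampling is $\qu_r=1/M$, with expectation $\Eu$. Our applications use working mechanisms of the form
\begin{equation}\label{eq:intensity}
 \qw_r(x)\propto\exp\Big\{\sum_{i\in r}\eta(x_i)\Big\},\qquad \eta:\mathbb R\to\mathbb R\ \text{Lipschitz}.
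\end{equation}
The choice $\eta=0$ gives $\qu$. A linear $\eta$ gives the fixed-size analogue of the log-Gaussian design of \citet{diggle2010}.

Fix a positive working mechanism $\qw$ and an integer $0\leq k<\min(n,N-n)$. Let $\mathcal Q_k$ consist of the mechanisms for which, almost surely,
\begin{equation}\label{eq:class}
 \sum_{r\supseteq S}\{q_r(X)-\qw_r(X)\}=0\quad(|S|\leq k),\qquad
 \E[q_r(X)-\qw_r(X)\mid X_r]=0\quad(r\in\mathcal R).
\end{equation}
The first condition fixes the conditional inclusion probabilities up to order $k$. The second fixes the law of $(R,X_R)$. Since Gaussian convolution is injective, it is equivalent to fixing the law of $O$, whatever the value of $\tau$. Define
\[
 \Risk_q(a)=\E_q\|T-a(O)\|^2,\qquad B(q)=\min_a\Risk_q(a),\qquad
 \Reg_q(a)=\Risk_q(a)-B(q),
\]
and
\[
 H_k=\log\binom Nn-\log\binom Nk,\qquad \KL(q)=\E_q\log\{Mq_R(X)\}.
\]

Put $\bar X_r=\E[X\mid X_r]$ and $\xi_r=X-\bar X_r$. We can write $\xi_r=E_rz_r$, where $z_r\in\mathbb R^{N-n}$ is linear in $X$ and, before selection, is standard normal and independent of $X_r$. The columns of $K^{-1/2}E_r$ are orthonormal, $z_r=E_r^\top K^{-1}X$, and $|X|_K^2=|\bar X_r|_K^2+|z_r|^2$. After a rotation of $z_r$, the columns of $LE_r$ are orthogonal. Their squared norms $\lambda_{r,i}$ are the eigenvalues of the covariance of $L\xi_r$.

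The kriging predictor is $I_r=\E[T\mid Y_r]$. If $\qw=\qu$ and $q\in\mathcal Q_k$, then $(R,X_R,Y_R)$ has the same law as under $\qu$. Hence $\E_q[T\mid O]=I_R+\E_q[L\xi_R\mid O]$. With $\hat z=\E_q[z_R\mid R,X_R]$, conditional Jensen gives
\begin{equation}\label{eq:regret}
 \Reg_q(I)=\E_q\big\|\E_q[L\xi_R\mid O]\big\|^2\leq\E_q\sum_i\lambda_{R,i}\hat z_i^2 .
\end{equation}

Both converses use one inequality. For any mechanism and any positive definite matrices $\Omega_r$,
\begin{equation}\label{eq:entropy}
 \E_q\big[\log\det\Omega_R+|z_R|^2-(z_R-\hat z)^\top\Omega_R(z_R-\hat z)\big]\leq2\KL(q).
\end{equation}
Indeed, $\KL(q)$ is the relative entropy between the laws of $(X,R)$ under $q$ and $\qu$. By the chain rule it is at least the mean relative entropy of the law of $z_R$ given $(R,X_R)$ with respect to the standard normal law. This in turn is at least the expected log density ratio of $N(\hat z,\Omega_R^{-1})$ to the standard normal law, which is half the left side.

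\section{Identical observations and hidden information}
Let $(X^*,R^*)$ have the working law. Let $U^*$ be a random vector whose conditional density, with respect to a fixed probability measure $\gamma$, is $f_{R^*}(X^*,\cdot)$. We regard $U^*$ as extra information about the field. The next theorem replaces the working mechanism by an equivalent one under which this information can be read from the sample.

Tile $\mathbb R^N$ by a grid of axis-parallel cubes of side $\delta$, called cells, and let $[x]$ be the cell containing $x$. Let $\mathcal B$ be a cube formed by $m^N$ cells. For $0<\eps\leq1/4$ and $b\geq0$, assume for every $r$ that
\begin{equation}\label{eq:regular}
 \begin{gathered}
 |\log(M\qw_r)|\leq b\ \text{ on }\mathcal B,\\
 \log\phi_K\text{ and }\log\qw_r\text{ vary by at most $\eps/2$ on each closed cell of }\mathcal B.
 \end{gathered}
\end{equation}

\begin{theorem}\label{thm:embed}
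There is an absolute constant $C$ with the following property. Assume \eqref{eq:regular}, and let $W\geq1$ satisfy
\begin{equation}\label{eq:budget}
 \Pr\{X^*\notin\mathcal B\text{ or }f_{R^*}(X^*,U^*)>W\}\leq\eps,\qquad
 \log W+C\{b+\log(Nm/\eps)\}\leq H_k.
\end{equation}
Then one can draw, independently of the field, a mechanism $q\in\mathcal Q_k$ and maps $u_r(x_r)$ such that, with $\Ec$ denoting expectation over the draw,
\begin{equation}\label{eq:positive}
 \eps\qw_r\leq q_r\leq2\eps^{-2}W\qw_r,\qquad \Ec q_r\geq(1-2\eps)\qw_r .
\end{equation}
If $R$ is selected by $q$ and $U=u_R(X_R)$, then, averaged over the draw, $U$ has the law of $U^*$, and the laws of $([X],R,U)$ and $([X^*],R^*,U^*)$ differ by at most $10\eps$ in total variation. If $U^*$ is independent of $(R^*,X^*_{R^*})$, each map $u_r$ is constant.
\end{theorem}

The proof needs a stable way to split a function on cells into coordinate pieces. Write $\omega(\alpha)=\Pr([X]=\alpha)$, and let $\alpha_r$ be the projection of the cell $\alpha$ onto the coordinates in $r$. An $r$-fibre is the set of cells with a given value of $\alpha_r$. The following lemma is proved in Section~\ref{sec:split}.

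\begin{lemma}\label{lem:split}
Under \eqref{eq:regular}, for each $r$ there are matrices $\Psi_{r,j}$, $j\notin r$, indexed by the cells of $\mathcal B$, with three properties. For every $\nu$, the function $\Psi_{r,j}\nu$ sums to zero along each line of cells parallel to axis $j$. If $\nu$ sums to zero on every $r$-fibre, then $\sum_{j\notin r}\Psi_{r,j}\nu=\nu$. Finally, for an absolute constant $C_0\geq1$,
\[
 \sum_\beta|\Psi_{r,j}(\alpha,\beta)|\,\omega(\beta)\leq\Lambda\,\omega(\alpha),\qquad \Lambda=C_0(Nm)^4 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
\emph{A random code.} Let $\pi_r(\alpha)=\Pr([X^*]=\alpha,R^*=r)$, so that $e^{-b}\leq M\pi_r/\omega\leq e^b$ on $\mathcal B$. Write $\av{\cdot}$ for the $\pi_r$-weighted average over each $r$-fibre. Let $\tilde f_r(\alpha,\cdot)$ be the $\gamma$-density of $U^*$ given $[X^*]=\alpha$ and $R^*=r$. Then $\av{\tilde f_r}$ is its density given only $\alpha_r$ and $R^*=r$. Put $\bar f_r=\tilde f_r/\av{\tilde f_r}$, with value zero where the denominator is zero or infinite.

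Evaluated at the starred variables, $\tilde f/f$ and $1/\langle\tilde f\rangle$ have mean at most one. Each therefore exceeds $1/\eps$ with probability at most $\eps$. By \eqref{eq:budget}, with probability at least $1-3\eps$ we have both $X^*\in\mathcal B$ and $\bar f\leq W':=W/\eps^2$.

For each $r$ and $\alpha_r$, draw $u_r(\alpha_r)$ with density $\av{\tilde f_r}$, independently for different $r$. This defines $u_r(x_r)$ for $x_r\in\alpha_r$. If $U^*$ is independent of $(R^*,X^*_{R^*})$, the density does not depend on $\alpha_r$, and we use a single draw for each $r$. Let $\psi_r(\alpha)=\bar f_r(\alpha,u_r(\alpha_r))$ when $\alpha\subset\mathcal B$ and this value is at most $W'$, and let $\psi_r(\alpha)=0$ otherwise. With $\bar\psi_r=\Ec\psi_r$,
\begin{equation}\label{eq:weights}
 \bar\psi_r\leq1,\qquad \av{\psi_r}\leq1,\qquad
 \sum_{r,\alpha}\pi_r(\alpha)\bar\psi_r(\alpha)\geq1-3\eps .
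\end{equation}
Define
\[
 \nu_r=\pi_r\big\{\psi_r\av{\bar\psi_r}-\bar\psi_r\av{\psi_r}\big\}.
\]
This function vanishes outside $\mathcal B$ and sums to zero on every $r$-fibre. It satisfies
\begin{equation}\label{eq:nu}
 \Ec\nu_r=0,\qquad |\nu_r|\leq W'\pi_r,\qquad \Ec|\nu_r|\leq2\pi_r,\qquad
 \pi_r+\nu_r\geq\pi_r\psi_r\av{\bar\psi_r}\geq0 .
\end{equation}

\emph{Exact constraints.} Put $\nu_{r,j}=\Psi_{r,j}\nu_r$. For each site $j$ let $\mathcal R_j=\{r:j\notin r\}$, and let $\Pi_j$ be the orthogonal projection of $\mathbb R^{\mathcal R_j}$ onto the span of the functions $r\mapsto1\{S\subseteq r\}$, $|S|\leq k$. Set
\[
 \zeta_{r,j}=\sum_{r'\in\mathcal R_j}\Pi_j(r,r')\nu_{r',j},\qquad
 \zeta_r=\sum_{j\notin r}\zeta_{r,j},
\]
so that $\nu_r-\zeta_r=\sum_{j\notin r}(\nu_{r,j}-\zeta_{r,j})$. For each $j$ and each cell, the vector $(\nu_{r,j}-\zeta_{r,j})_{r\in\mathcal R_j}$ is orthogonal to that span. Hence $\sum_{r\supseteq S}(\nu_r-\zeta_r)=0$ for $|S|\leq k$. Moreover, $\nu_{r,j}-\zeta_{r,j}$ is a linear combination of functions that sum to zero along axis $j$, and $j\notin r$. Hence $\nu_r-\zeta_r$ sums to zero on every $r$-fibre.

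\emph{Size of the correction.} The span is generated by the sets with $|S|=k$, so $\Pi_j$ has rank at most $\binom Nk$. Permutations fixing $j$ preserve the span and act transitively on $\mathcal R_j$, so the diagonal entries of $\Pi_j$ are equal. They are therefore at most $\binom Nk/\binom{N-1}n\leq Ne^{-H_k}$. Because $\Pi_j$ is an orthogonal projection, the same bound holds for $|\Pi_j(r,r')|$ and for $\sum_{r'}\Pi_j(r,r')^2$.

Fix $j$ and $\alpha\subset\mathcal B$. The variables $M\nu_{r',j}(\alpha)/\omega(\alpha)$, $r'\in\mathcal R_j$, are independent and centered. By Lemma~\ref{lem:split} and \eqref{eq:nu}, they are bounded by $\Lambda e^bW'$ and have mean absolute value at most $2\Lambda e^b$. Their variances are thus at most $2\Lambda^2e^{2b}W'$. Bernstein's inequality gives
\[
 \Pr\Big\{\frac{M|\zeta_{r,j}(\alpha)|}{\omega(\alpha)}>\frac{\eps e^{-b}}N\Big\}
 \leq2\exp\Big\{-\frac{\eps^4e^{H_k-4b}}{5N^3\Lambda^2W}\Big\}
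 \leq2\exp\Big\{-\frac{(Nm/\eps)^{C-11}}{5C_0^2}\Big\}
\]
for $C\geq11$. There are at most $N(2m)^N$ triples $(r,j,\alpha)$, while $W\leq2^N$ and $Nm/\eps\geq8$. For a sufficiently large absolute $C$, the event
\[
 \mathcal E=\{|\zeta_r(\alpha)|\leq\eps\pi_r(\alpha)\text{ for all }r,\alpha\}
\]
therefore has probability at least $1-\eps/W'$.

\emph{The mechanism.} Define
\begin{equation}\label{eq:mechanism}
 q_r(x)=\qw_r(x)+1_{\mathcal E}\,(1-3\eps)\,\frac{(\nu_r-\zeta_r)([x])}{\delta^N\phi_K(x)} .
\end{equation}
The two cancellation properties give \eqref{eq:class}, including normalization when $S=\emptyset$. On $\mathcal B$, condition \eqref{eq:regular} gives
\[
 (1-3\eps)\frac{\pi_r([x])}{\delta^N\phi_K(x)}\leq(1-3\eps)e^\eps\qw_r(x)\leq(1-2\eps)\qw_r(x).
\]
On $\mathcal E$ we have $-(1+\eps)\pi_r\leq\nu_r-\zeta_r\leq(W'+\eps)\pi_r$. Also $\Ec[1_{\mathcal E}(\nu_r-\zeta_r)]\geq-2\eps\pi_r$, by \eqref{eq:nu} and the bound on $\Pr(\mathcal E^c)$. These inequalities prove \eqref{eq:positive}, and in particular $q\in\mathcal Q_k$.

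For every draw, $(R,X_R)$ has its working law, so the averaged law of $U$ is that of $U^*$. On $\mathcal E$, the probability of $\{[X]=\alpha,R=r\}$ is
\[
 \pi_r+(1-3\eps)(\nu_r-\zeta_r)\geq(1-3\eps)\pi_r\psi_r\av{\bar\psi_r},
\]
evaluated at $\alpha$. The masses $\pi_r\psi_r\av{\bar\psi_r}$ always sum to at most one. Thus, for any measurable set $F$,
\[
 \Pr\{([X],R,U)\in F\}\geq
 \Ec\sum_{r,\alpha}\big(\pi_r\psi_r\av{\bar\psi_r}\big)(\alpha)\,1_F(\alpha,r,u_r(\alpha_r))-4\eps .
\]
The first term on the right is a measure in $F$. It is bounded above by the law of $([X^*],R^*,U^*)$, because $\psi_r\av{\bar\psi_r}\leq\bar f_r$. Its mass is $\sum_{r,\alpha}\pi_r\av{\bar\psi_r}^2\geq1-6\eps$, by \eqref{eq:weights} and Jensen's inequality. The total variation bound follows.
\end{proof}

We apply the theorem with $U^*$ a noisy linear description of the kriging residual. The Gaussian calculations are in Section~\ref{sec:gauss}. For a working mechanism \eqref{eq:intensity} and $0<\eps\leq1/4$, put $v=\max_iK_{ii}$ and
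\[
 \ell=\sqrt{2v\log(4N/\eps)},\qquad b=2n\max_{|x|\leq\ell}|\eta(x)|,\qquad
 \Xi=b+\log\{N\chi(1+\sqrt v\Lip\eta)/\eps\}.
\]

\begin{proposition}\label{prop:gauss}
There is an absolute constant $C_1$ with the following property. Let $h>0$ and $\theta_r>0$ satisfy
\[
 \tfrac12\sum_i\log_+(\lambda_{r,i}/\theta_r)\leq h\quad(r\in\mathcal R),\qquad
 h^+:=(\sqrt h+C_1\sqrt\Xi)^2\leq H_k .
\]
Then one can draw $q\in\mathcal Q_k$ and maps $c_r(x_r)$ with $\eps\qw\leq q\leq e^{h^+}\qw$ and $\Ec q\geq(1-2\eps)\qw$, such that the following hold up to additive errors of at most $C_1N\sigma^2\sqrt\eps$.
\begin{enumerate}
\item[(a)] If $\eta=0$, each $c_r$ is constant, and
\[
 \Ec\E_q\|L\xi_R\|^2=\Eu\sum_i\lambda_{R,i},\qquad
 \Ec\E_q\|L\xi_R-c_R\|^2=\Eu\sum_i\min(\lambda_{R,i},\theta_R).
\]
\item[(b)] If $\theta_r=\theta$ and $\sum_i\min(\lambda_{r,i},\theta)\leq D$ for all $r$, then
\[
 \Ec\E_q\|L\xi_R-c_R(X_R)\|^2\leq\big\{\sqrt D+\sqrt{2\theta(b+1)}\big\}^2 .
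\]
\end{enumerate}
\end{proposition}

\section{Proportional sampling and the largest reversal}
Take $T=X$ with Euclidean loss, and take $\qw=\qu$. Let $N\to\infty$ with $n/N\to p\in(0,1)$, and suppose that the eigenvalues of $K$ stay in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. This covers stationary lattice fields with spectral density bounded away from zero and infinity.

For $0<h\leq\log M$, let
\[
 \mathcal Q=\{q\in\mathcal Q_k:\ 0<Mq_r\leq e^h\text{ for all }r\}.
\]
The number $h$ is a sensitivity parameter. At $h=\log M$ the upper bound imposes no restriction. Define the levels $\theta_r$ and the gain $G$ by reverse water-filling:
\begin{equation}\label{eq:water}
 \tfrac12\sum_i\log_+(\lambda_{r,i}/\theta_r)=h,\qquad
 G=G(h)=\Eu\sum_i(\lambda_{R,i}-\theta_R)_+ .
\end{equation}
Neither depends on $\tau$.

\begin{theorem}\label{thm:dense}
In this setting, suppose that $\liminf h/N>0$, $k\to\infty$ and $k=o(N)$. Then $G\asymp N$, and for every fixed $\tau\geq0$,
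\begin{gather}
 \sup_{q\in\mathcal Q}\Reg_q(I)=G+o(N),\qquad
 \inf_a\sup_{q\in\mathcal Q}\Reg_q(a)=G+o(N),\label{eq:sharp}\\
 \inf_{q\in\mathcal Q}B(q)=B(\qu)-G+o(N).\label{eq:bayes}
\end{gather}
There are mechanisms $q^t\in\mathcal Q$, $-1\leq t\leq1$, and vectors $d_r$, none depending on $\tau$, such that $A=\Eu\|d_R\|^2=G+o(N)$ and
\begin{equation}\label{eq:path}
 \Risk_{q^t}(I)-\Risk_{q^t}(I+wd)=(2tw-w^2)A\qquad(w\in\mathbb R).
\end{equation}
Conversely, uniformly over $q\in\mathcal Q$ and predictors $J$ with $A_J=\Eu\|J-I\|^2<\infty$,
\begin{equation}\label{eq:interval}
 |\Risk_q(I)-\Risk_q(J)+A_J|\leq2\sqrt{A_J\{G+o(N)\}} .
\end{equation}
If $K$ is the identity, the condition $k\to\infty$ can be dropped.
\end{theorem}

\begin{proof}
For $\theta>0$ put
\[
 \Phi_r(\theta)=2\theta h+\sum_i\varphi_\theta(\lambda_{r,i}),\qquad
 \varphi_\theta(\lambda)=(\lambda-\theta)_+-\theta\log_+(\lambda/\theta).
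\]
The function $\varphi_\theta$ is nonnegative, nondecreasing and $1$-Lipschitz. Since $\Phi_r'(\theta)=2h-\sum_i\log_+(\lambda_{r,i}/\theta)$, the minimum of $\Phi_r$ is attained at $\theta_r$, and $G=\Eu\min_\theta\Phi_R(\theta)$. In particular $G(h')\geq(h'/h)G(h)$ for $0<h'\leq h$. All $\lambda_{r,i}$ lie in $[\lambda_-,\lambda_+]$, because their reciprocals are the eigenvalues of a principal submatrix of $K^{-1}$. Hence $\lambda_-e^{-2h/(N-n)}\leq\theta_r\leq\lambda_+$. The levels therefore lie in a fixed compact interval $\Theta\subset(0,\infty)$, and $G\asymp N$.

\emph{Construction.} Apply Proposition~\ref{prop:gauss}(a) with $\eps=N^{-4}$, using the levels of \eqref{eq:water} at the rate $h'$ given by $\sqrt{h'}=\sqrt{\min(h,H_k)}-C_1\sqrt\Xi$. Here $\Xi=O(\log N)$ and $H_k=\log M-o(N)$, so $h'=h-o(N)$. The additive errors are $O(1)$. Some draw therefore gives $q\in\mathcal Q$ and constants $c_r$ with
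\[
 \E_q\{\|\xi_R\|^2-\|\xi_R-c_R\|^2\}\geq G-o(N).
\]
Let $d_r=\E_q[\xi_r\mid R=r]$. The left side equals $\Eu\{2\ip{d_R}{c_R}-\|c_R\|^2\}\leq A$, so $A\geq G-o(N)$. Put
\[
 q^t_r(x)=\tfrac12(1+t)\,q_r(x)+\tfrac12(1-t)\,q_r(-x).
\]
By Gaussian symmetry $q^t\in\mathcal Q$. Under $q^t$, both $\bar X_R$ and $I_R$ have mean zero given $R$, and $\E_{q^t}[X\mid R]=td_R$. Expanding the square proves \eqref{eq:path}. For a square-integrable predictor $a$, the mean $\bar a_R=\E[a(O)\mid R]$ is the same throughout $\mathcal Q$. Conditional Jensen gives $\Reg_{q^{\pm1}}(a)\geq\Eu\|\bar a_R\mp d_R\|^2$. Averaging over the two signs shows that every predictor has maximal regret at least $A$.

\emph{Converse.} Let $q\in\mathcal Q$ and $\theta\in\Theta$. Then $\KL(q)\leq h$. Use \eqref{eq:entropy} with $\Omega_r$ diagonal and $\theta(\Omega_r)_{ii}=\lambda_{r,i}+(\theta-\lambda_{r,i})_+$. Given $(R,X_R)$, the mean of $(z_{R,i}-\hat z_i)^2$ equals that of $z_{R,i}^2-\hat z_i^2$. Together with \eqref{eq:regret}, this yields
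\begin{equation}\label{eq:upper}
 \Reg_q(I)\leq2\theta h+\E_q\sum_i\big\{(\lambda_{R,i}-\theta)_+z_{R,i}^2-\theta\log_+(\lambda_{R,i}/\theta)\big\}.
\end{equation}

We next show that $z_{R,i}^2$ can be replaced by one at a cost of $o(N)$. Let $Q$ be $K$ or $K^{-1}$, and let $P_r$ be the coordinate projection onto $r$ or onto its complement. The spectrum of $P_rQP_r$ lies in the union of $\{0\}$ and a fixed compact subinterval of $(0,\infty)$. The entries of $(P_rQP_r)^j$ are polynomials of degree at most $j+1$ in the inclusion indicators. For $j<k$ their conditional means given $X$ are thus fixed by \eqref{eq:class}. For $g$ continuous on that union, Weierstrass approximation gives
\begin{equation}\label{eq:poly}
 \big\|\E_q[g(P_RQP_R)\mid X]-\Eu g(P_RQP_R)\big\|_{\mathrm{op}}=o(1).
\end{equation}
This holds uniformly in $q$, in almost every $X$, and over compact families of functions $g$.

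With $P_r$ the projection onto the complement of $r$, the matrix $E_rE_r^\top$ is the pseudoinverse of $P_rK^{-1}P_r$. Consequently
\[
 \sum_i(\lambda_{r,i}-\theta)_+z_{r,i}^2=(K^{-1}X)^\top g_\theta(P_rK^{-1}P_r)\,K^{-1}X,
\]
where $g_\theta(x)=(x^{-1}-\theta)_+/x$ and $g_\theta(0)=0$. Since $\E|K^{-1}X|^2=O(N)$ and $R$ is marginally uniform, \eqref{eq:upper} and \eqref{eq:poly} give
\begin{equation}\label{eq:minmean}
 \sup_{q\in\mathcal Q}\Reg_q(I)\leq\min_{\theta\in\Theta}\Eu\Phi_R(\theta)+o(N).
\end{equation}

It remains to exchange the minimum and the mean. Observing one more site lowers the conditional covariance of $X$ by a positive semidefinite rank-one matrix of trace at most $\lambda_+$. By Weyl monotonicity and the properties of $\varphi_\theta$, it lowers $\sum_i\varphi_\theta(\lambda_{r,i})$ by an amount in $[0,\lambda_+]$. Exchanging one sampled site thus changes $\Phi_r(\theta)$ by at most $\lambda_+$. The martingale that reveals a simple random sample one site at a time then has increments bounded by $\lambda_+$, so $\operatorname{Var}\Phi_R(\theta)\leq n\lambda_+^2$. The functions $\Phi_r/N$ are uniformly Lipschitz on $\Theta$, and a finite net gives
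\[
 \Eu\sup_{\theta\in\Theta}|\Phi_R(\theta)-\Eu\Phi_R(\theta)|=o(N).
\]
The right side of \eqref{eq:minmean} is therefore $G+o(N)$. With the construction, this proves \eqref{eq:sharp} and $A=G+o(N)$.

For \eqref{eq:bayes}, the only term of $\Risk_q(I)$ that depends on $q$ is $-2\E_q\ip X{I_R}$. We have $\E_q\ip X{I_R}=\E_qX^\top Kg(P_RKP_R)X$, where now $P_r$ projects onto $r$, $g(x)=(x+\tau^2)^{-1}$ on $[\lambda_-,\lambda_+]$ and $g(0)=0$. By \eqref{eq:poly}, $\Risk_q(I)=B(\qu)+o(N)$ uniformly, and \eqref{eq:bayes} follows from \eqref{eq:sharp}. The quantity inside the absolute value in \eqref{eq:interval} is $2\E_q\ip{\E_q[X\mid O]-I}{J-I}$, so that bound is the Cauchy--Schwarz inequality.

If $K$ is the identity, every $\lambda_{r,i}$ is one, $\E_q|z_R|^2=N-\E_q|X_R|^2=N-n$, and $\ip X{I_R}$ is a function of $(R,X_R,Y_R)$. Neither use of \eqref{eq:poly} is then needed.
\end{proof}

At $w=1$, the risk difference \eqref{eq:path} runs from $-3A$ to $A$, as in the four-site example, and \eqref{eq:sharp} shows that this $A$ is asymptotically the largest possible. The theorem also gives a threshold for identified rankings. For fixed $w>2$, every correction with $A_J\geq w^2G$ is eventually harmful under all mechanisms in $\mathcal Q$. For $0<w<2$, the correction $wd$ helps under some of them and harms under others.

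As an example, take $\tau=0$, $p=1/2$ and $h=\log M$, so that $e^{-2h/(N-n)}\to1/16$. If $K$ is the identity, kriging has risk $N-n\sim N/2$ throughout $\mathcal Q$, while the least Bayes risk is asymptotic to $N/32$. This holds for every $k=o(N)$, including $k=1$. For general $K$, water-filling minimizes $\sum_i\lambda_{r,i}e^{-2h_i}$ over $h_i\geq0$ with sum $h$. Comparison with equal $h_i$ shows that, under the theorem's assumptions, the corresponding ratio is asymptotically at least sixteen.

\section{Infill and intensity-driven designs}
Let $Z$ be a fixed centered Gaussian field with continuous paths on $[0,1]^d$. Let $T=Z\in L^2[0,1]^d$, and let $X$ hold its values at $N$ candidate sites. Write $\mu_1\geq\mu_2\geq\cdots$ for the eigenvalues of the covariance operator of $T$. Assume, for some $\kappa>0$ and $s>1$, that
\begin{equation}\label{eq:field}
 \mu_i\sim\kappa i^{-s},\qquad \log\chi=O(\log N),\qquad \E\|V\|^2=O(N^{1-s}).
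\end{equation}
Mat\'ern fields on regular grids satisfy these conditions with $s=1+2\nu/d$. See \citet{widom1963} for the first condition and \citet[Chapters 11 and 12]{wendland2005} for the other two.

\begin{theorem}\label{thm:infill}
Assume \eqref{eq:field} and $\tau=0$, and let $\qw$ be given by \eqref{eq:intensity} with $\eta$ fixed. Let $n\to\infty$, $N/n\to\infty$ and $\limsup k/n<1$. If $\eta$ is unbounded, suppose also that $\log(N/n)/\sqrt{\log N}\to\infty$. Then
\begin{equation}\label{eq:infill}
 \inf_{q\in\mathcal Q_k}B(q)\sim\frac{\kappa s}{s-1}\Big\{\frac{s}{2(n-k)\log(N/n)}\Big\}^{s-1}.
\end{equation}
For some $c>0$ and all large $n$, we have $B(\qw)\geq cn^{1-s}$ and
\begin{equation}\label{eq:ineff}
 \inf_a\sup_{q\in\mathcal Q_k}\Reg_q(a)\geq\{1-o(1)\}B(\qw),\qquad
 \inf_a\sup_{q\in\mathcal Q_k}\frac{\Risk_q(a)}{B(q)}\geq c\{\log(N/n)\}^{s-1}.
\end{equation}
The same conclusions hold when $\mathcal Q_k$ is restricted to positive mechanisms.
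\end{theorem}

\begin{proof}
Put $h_*=(n-k)\log(N/n)$. Then $n+\log N=o(h_*)$ and $h_*=o(N)$. Since $e^{H_k}=\binom{N-k}{n-k}/\binom nk$, both $H_k$ and $\log\binom{N-k}{n-k}$ equal $h_*+O(n)$.

Define $\theta(h)$ by $\frac12\sum_i\log_+\{\mu_i/\theta(h)\}=h$, and let $D(h)=\sum_i\min\{\mu_i,\theta(h)\}$. At the level $\kappa j^{-s}$, comparison with integrals shows that these two expressions are asymptotic to $sj/2$ and $\kappa sj^{1-s}/(s-1)$ as $j\to\infty$. Hence, as $h\to\infty$,
\[
 \theta(h)\sim\kappa(2h/s)^{-s},\qquad
 D(h)\sim\frac{\kappa s}{s-1}(2h/s)^{1-s}\asymp h\,\theta(h).
\]
The right side of \eqref{eq:infill} is thus asymptotic to $D(h_*)$.

\emph{Construction.} Take $\eps=N^{-2s-2}$ in Proposition~\ref{prop:gauss}. Then $b=O(n)$ for bounded $\eta$, and $b=O(n\sqrt{\log N})$ in general. In either case $\Xi=o(h_*)$, so $h=(\sqrt{H_k}-C_1\sqrt\Xi)^2\sim h_*$. The covariance of $L\xi_r$ is dominated by that of $T$, so $\lambda_{r,i}\leq\mu_i$ when both are in decreasing order. Part (b) therefore applies with $\theta=\theta(h)$ and $D=D(h)$. Using the predictor $L\bar X_R+c_R(X_R)$, we obtain positive mechanisms with
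\begin{equation}\label{eq:achieve}
 \Ec B(q)\leq\E\|V\|^2+\big\{\sqrt{D(h)}+\sqrt{2\theta(h)(b+1)}\big\}^2+O(N^{-s})
 =\{1+o(1)\}D(h_*).
\end{equation}

\emph{Converse.} We have $|\log\{M\qw_r(x)\}|\leq2n(\Lip\eta)\|x\|_\infty$, and $\E\|X\|_\infty\leq\E\sup|Z|<\infty$ by Fernique's theorem. Thus $\KL(\qw)=O(n)$. If $q\in\mathcal Q_k$ and $S\subseteq r$ has $k$ elements, then $q_r\leq\sum_{r'\supseteq S}\qw_{r'}$. Consequently
\[
 \KL(q)\leq\log\binom{N-k}{n-k}+O(n)=h_*+O(n).
\]
Under $\qu$, the variable $|\bar X_R|_K^2$ is chi-squared with $n$ degrees of freedom. Its law is the same under $q$ and $\qw$. The variational inequality for relative entropy gives
\[
 \E_q|\bar X_R|_K^2\leq4\KL(\qw)+4\log\Eu\exp(|\bar X_R|_K^2/4)=O(n).
\]
Hence $\E_q|z_R|^2\geq N-C_2n$, with $C_2$ independent of $q$, $n$ and $N$.

Let $\Gamma=K^{1/2}L^*LK^{1/2}$ have eigenvalues $\mu_1'\geq\cdots\geq\mu_N'$, and put $\mu_i'=0$ for $i>N$. These are the covariance eigenvalues of $LX$, so $\mu_i'\leq\mu_i$ and $\sum_i(\mu_i-\mu_i')=\E\|V\|^2$. For $\theta>0$, use \eqref{eq:entropy} with
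\[
 \theta\,\Omega_r=(K^{-1/2}E_r)^\top\{\Gamma+(\theta-\Gamma)_+\}\,K^{-1/2}E_r .
\]
This is a compression to a subspace of codimension $n$. Cauchy interlacing gives $\log\det\Omega_r\geq\sum_{i>n}\log_+(\mu_i'/\theta)$. The vector $K^{-1/2}E_R(z_R-\hat z)$ is the residual of the standard normal vector $K^{-1/2}X$ after subtracting its conditional mean given $O$. Its covariance is therefore at most the identity, and
\[
 \theta\,\E_q(z_R-\hat z)^\top\Omega_R(z_R-\hat z)\leq B(q)-\E\|V\|^2+\sum_{i\leq N}(\theta-\mu_i')_+ .
\]
Substitution in \eqref{eq:entropy} yields
\[
 B(q)\geq\E\|V\|^2+\sum_i\min(\mu_i',\theta)+\theta\sum_{i>n}\log_+(\mu_i'/\theta)-\theta\{2\KL(q)+C_2n\}.
\]
The total contribution of each $\mu_i'$ is a $1$-Lipschitz function of it. The term $\E\|V\|^2$ thus covers the replacement of every $\mu_i'$ by $\mu_i$, and
\begin{equation}\label{eq:lower}
 B(q)\geq\sum_i\min(\mu_i,\theta)+\theta\sum_{i>n}\log_+(\mu_i/\theta)-\theta\{2\KL(q)+C_2n\}.
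\end{equation}

Take $\theta=\theta(h_*)$. Then $\sum_{i\leq n}\log_+(\mu_i/\theta)=O\{n\log(h_*/n)\}=o(h_*)$, so \eqref{eq:lower} gives $B(q)\geq D(h_*)-o(h_*\theta)$, uniformly in $q$. With \eqref{eq:achieve} this proves \eqref{eq:infill}. For $q=\qw$ take instead $\theta=\mu_{jn}$, with $j$ a large fixed integer. The first sum in \eqref{eq:lower} is at least $jn\theta$ and $\KL(\qw)=O(n)$, so $B(\qw)\geq n\mu_{jn}\geq cn^{1-s}$.

Finally, risk is linear in the mechanism. For the random mechanism in \eqref{eq:achieve}, every fixed predictor therefore satisfies
\[
 \Ec\Risk_q(a)\geq(1-2\eps)\Risk_{\qw}(a)\geq(1-2\eps)B(\qw).
\]
Subtracting \eqref{eq:achieve} from this bound proves the first part of \eqref{eq:ineff}. Dividing by it proves the second, after decreasing $c$.
\end{proof}

For Brownian motion at the sites $i/N$, we have $\kappa=\pi^{-2}$ and $s=2$. The right side of \eqref{eq:infill} is then $2/\{\pi^2(n-k)\log(N/n)\}$. In general the limit does not depend on the intensity function. Fixing every conditional inclusion probability up to half the sample size raises it only by the factor $2^{s-1}$. The extra condition for a log-Gaussian intensity holds, for example, when $N\geq n^{1+c'}$ for a fixed $c'>0$.

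\section{Scope and implications}
In both regimes, a correct field law, a correct observation law and correct conditional inclusion probabilities leave an uncertainty comparable to the nominal risk itself. Independent replications of the survey do not lower the minimax regret. They have the same law throughout $\mathcal Q_k$, so they act only as external randomization. In the setting of Theorem~\ref{thm:dense}, formula \eqref{eq:water} is a sensitivity bound computable from the kriging error covariances, and kriging remains a defensible choice because it is asymptotically minimax for regret.

The extremal mechanisms come from random codes and have very large likelihood ratios. They show what the stated information fails to exclude, and they are not offered as models of field practice. The bound \eqref{eq:interval} is sharp over all corrections of a given size. A particular correction may have a shorter identified interval.

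Several cases remain open. The construction in Theorem~\ref{thm:dense} works for every $k=o(N)$, but for correlated fields our converse requires $k\to\infty$, and we do not determine the maximal regret for fixed $k$. Theorem~\ref{thm:infill} concerns exact measurements and finite candidate sets. It does not cover a positive nugget or a Cox process on the continuum.

\begingroup
\raggedright
\endgroup

\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplement}

\section{Coordinate splitting}\label{sec:split}
We prove Lemma~\ref{lem:split} by solving the Poisson equation of a grid walk. The mixing estimate follows the method of \citet{applegate1991} and uses two published inequalities.

First, let $F$ be log-concave on a convex body of diameter $\Delta$, and divide the body into two parts by a piecewise flat interface. The integral of $F$ over the interface is at least $2/\Delta$ times the smaller of its integrals over the two parts \citep{dyer1991,lovasz1993}.

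Second, let $P$ be a finite Markov kernel, reversible for a probability $\bar\omega$. If
\[
 \sum_{\alpha\in S,\ \beta\notin S}\bar\omega(\alpha)P(\alpha,\beta)\geq c\min\{\bar\omega(S),1-\bar\omega(S)\}
\]
for all $S$, then the spectral gap of $P$ is at least $c^2/2$ \citep{sinclair1989}.

The matrices $\Psi_{r,j}$ will be block diagonal over the $r$-fibres. Fix one fibre, restrict it to $\mathcal B$, and let $\bar\omega$ be $\omega$ normalized on its $m^{n'}$ cells, where $n'=N-n$. If $m=1$, take zero matrices. Otherwise, for $j\notin r$, let $P_j$ move from $\alpha$ to each neighbor $\beta$ in direction $j$ with probability $\frac14\min\{1,\bar\omega(\beta)/\bar\omega(\alpha)\}$, and stay at $\alpha$ with the remaining probability. Each $P_j$ is reversible for $\bar\omega$. So is $P=\sum_{j\notin r}P_j/n'$, whose spectrum is nonnegative because it holds with probability at least $1/2$.

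Fix a point $x_r$ in the common projection of these cells. By \eqref{eq:regular}, a constant multiple $F$ of the log-concave section $\phi_K(x_r,\cdot)$ satisfies $1/2\leq\delta^{n'}F/\bar\omega(\alpha)\leq2$ on the section of each closed cell $\alpha$. Its integral over the face between neighbors $\alpha$ and $\beta$ is at most $2\min\{\bar\omega(\alpha),\bar\omega(\beta)\}/\delta$. The section of $\mathcal B$ has diameter at most $m\delta\sqrt N$. For any set $S$ of cells, the first inequality gives
\[
 \sum_{\substack{\alpha\in S,\ \beta\notin S\\ \text{neighbors}}}\min\{\bar\omega(\alpha),\bar\omega(\beta)\}
 \geq\frac{\min\{\bar\omega(S),1-\bar\omega(S)\}}{2m\sqrt N}.
\]
The second inequality then applies with $c=1/(8mN^{3/2})$. The gap of $P$ is at least $g=1/(128m^2N^3)$.

The masses of neighboring cells have ratio at most $e$, so $\min\bar\omega\geq m^{-N}e^{-mN}\geq e^{-2mN}$. By Cauchy--Schwarz and the spectral gap,
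\[
 \sum_\beta|P^t(\alpha,\beta)-\bar\omega(\beta)|
 \leq\min\{2,\ \bar\omega(\alpha)^{-1/2}(1-g)^t\}\leq\min\{2,e^{mN-gt}\}.
\]
The matrix $\mathcal G(\alpha,\beta)=\sum_{t\geq0}\{P^t(\alpha,\beta)-\bar\omega(\beta)\}$ therefore has absolute row sums $O(m^3N^4)$, with an absolute implied constant. Define
\[
 \Psi_{r,j}\nu=\frac{\omega}{n'}\cdot(\mathrm{Id}-P_j)\,\mathcal G(\nu/\omega),
\]
where multiplication and division by $\omega$ are pointwise.

The kernel $P_j$ preserves $\omega$ on each line in direction $j$, which gives the first property of the lemma. If $\nu$ sums to zero on the fibre, then $\nu/\omega$ has $\bar\omega$-mean zero, and $(\mathrm{Id}-P)\mathcal G(\nu/\omega)=\nu/\omega$. This gives the second property. The third follows from the bound on the row sums of $\mathcal G$. \qed

\section{Gaussian information about the residual}\label{sec:gauss}
We prove Proposition~\ref{prop:gauss}. All implied constants in this section are absolute.

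\emph{The grid.} Take $\mathcal B=[-\ell,\ell]^N$ and $\delta=2\ell/m$. A union bound gives $\Pr(X\notin\mathcal B)\leq\eps/2$, and \eqref{eq:intensity} gives $|\log(M\qw_r)|\leq b$ on $\mathcal B$. The least eigenvalue of $K$ is at least $v/\chi$. For $x,x'$ in one closed cell of $\mathcal B$, we therefore have
\[
 |x|_K\leq\ell\sqrt{N\chi/v},\qquad |x-x'|_K\leq\delta\sqrt{N\chi/v},\qquad
 |\log\qw_r(x)-\log\qw_r(x')|\leq2n\delta\Lip\eta .
\]
Hence some $m$ bounded by a fixed power of $N\chi(1+\sqrt v\Lip\eta)/\eps$ gives both \eqref{eq:regular} and $|x-x'|_K\leq\eps$.

\emph{The information.} Put $\rho_{r,i}=(1-\theta_r/\lambda_{r,i})_+^{1/2}$, with value zero if $\lambda_{r,i}=0$. On $\{R^*=r\}$ define
\[
 U^*_i=\rho_{r,i}\,z_{r,i}(X^*)+(1-\rho_{r,i}^2)^{1/2}g_i ,
\]
where $g$ is an independent standard normal vector. With $\gamma$ the standard normal law on $\mathbb R^{N-n}$,
\[
 \log f_r(X^*,U^*)=h_r+\tfrac12\sum_i\{(U_i^*)^2-g_i^2\},\qquad
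 h_r=-\tfrac12\sum_i\log(1-\rho_{r,i}^2)\leq h .
\]

First consider the same variables under simple random sampling, given $R^*=r$. The factors $U_i^*-g_i$ and $U_i^*+g_i$ are independent centered normals whose variances have product $4\rho_{r,i}^2$. For $0\leq t\leq1$, convexity of $-\log(1-x)$ gives
\[
 \Eu\big[e^{t(\log f_r-h_r)}\mid R^*=r\big]=\prod_i(1-t^2\rho_{r,i}^2)^{-1/2}\leq e^{t^2h}.
\]
Chernoff's bound with $t=\min(1,\sqrt{y/h})$ shows that $\log f_r>(\sqrt h+\sqrt y)^2$ has probability at most $e^{-y}$.

On $\{X^*\in\mathcal B\}$, the working law has density at most $e^b$ with respect to the law under simple random sampling. The first part of \eqref{eq:budget} thus holds with $\log W=(\sqrt h+\sqrt y)^2$ and $y=b+\log(2/\eps)$. For large enough $C_1$, the second part follows from $h^+\leq H_k$, and $2\eps^{-2}W\leq e^{h^+}$. Theorem~\ref{thm:embed} now supplies $q$ and $u$. Set
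\[
 c_r(x_r)=LE_r\operatorname{diag}(\rho_r)\,u_r(x_r).
\]

\emph{Transfer of the loss.} Let $F=LE_R\{z_R(X)-\operatorname{diag}(\rho_R)U\}=L\xi_R-c_R(X_R)$, and define $F^*$ in the same way from the starred variables. We have $\|LE_r\|_{\mathrm{op}}\leq\sigma$, $|z_r(x)|\leq|x|_K$ and $|U^*|\leq|X^*|_K+|g|$. Since $U$ has the law of $U^*$, both $\|F\|$ and $\|F^*\|$ have fourth moment $O(N^2\sigma^4)$.

By the total variation bound, the two sets of variables can be coupled so that, with probability at least $1-11\eps$, we have $R=R^*$, $U=U^*$ and $[X]=[X^*]\subset\mathcal B$. On this event $\|F-F^*\|\leq\sigma\eps$. Applying Cauchy--Schwarz on its complement gives
\begin{equation}\label{eq:transfer}
 \big|\Ec\E_q\|F\|^2-\E\|F^*\|^2\big|=O(N\sigma^2\sqrt\eps).
\end{equation}
The same argument applies to $L\xi_R$ in place of $F$.

Under simple random sampling and given $R^*=r$, the vector $F^*$ is centered Gaussian with covariance eigenvalues $\lambda_{r,i}(1-\rho_{r,i}^2)=\min(\lambda_{r,i},\theta_r)$. In that case $U^*$ is also independent of $(R^*,X^*_{R^*})$, so each $c_r$ is constant. This proves (a).

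For (b), Gaussian concentration under simple random sampling and the density bound $e^b$ give
\[
 \Pr\{X^*\in\mathcal B,\ \|F^*\|>\sqrt D+t\}\leq\min\{1,e^{b-t^2/(2\theta)}\},\qquad t\geq0 .
\]
Integration yields $\E[(\|F^*\|-\sqrt D)_+^2;\,X^*\in\mathcal B]\leq2\theta(b+1)$. By Minkowski's inequality,
\[
 \E[\|F^*\|^2;\,X^*\in\mathcal B]\leq\big\{\sqrt D+\sqrt{2\theta(b+1)}\big\}^2 .
\]
The event $\{X^*\notin\mathcal B\}$ contributes $O(N\sigma^2\sqrt\eps)$, by the fourth-moment bound. Together with \eqref{eq:transfer}, this proves (b). \qed
\end{document}
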